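# Which Choice Models Admit Compact Linear Programs under Totally Unimodular Constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davis, Gallego and Topaloglu (2013) reduce assortment and pricing problems with totally unimodular constraints to linear programs under the general attraction model (GAM), and ask which other choice models allow such a reduction. We answer this question for all choice models whose purchase probabilities are positive, real analytic functions of the product attributes. The firm selects one variant of each product from a finite menu, and each variant has its own positive revenue. We consider exact linear programs whose feasible region does not depend on the revenues. Define the *defect* $\delta$ of a model as the least number of products that must be frozen for it to take a general attraction form in the remaining ones. With at most $m$ variants per product, a linear program of size $m^\delta$ times the size of the constraints always exists. We prove that size $m^{\Omega(\delta)}$ is necessary when $\delta\ge3$ and there are at least $\delta^2m^2$ products. Hence a sequence of models has linear programs of polynomial size under all totally unimodular constraints if and only if its defect is bounded. No complexity assumption is used. A model that treats its $n$ products symmetrically is either a GAM or needs $2^{\Omega(\sqrt n)}$ inequalities. We also give lower bounds for semidefinite programs and, under computability assumptions, an NP-hardness result.

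---

Much of the appeal of the multinomial logit model (MNL) in revenue management comes from how well it accommodates business rules. Davis, Gallego and Topaloglu (2013) show that if the rules form a totally unimodular system, then an optimal assortment can be found from one small linear program whose variables are purchase probabilities. Their result covers cardinality limits, display locations, price menus, price ladders and precedence constraints. It extends to the GAM of Gallego, Ratliff and Shebalov (2015). Since the revenues appear only in the objective, the same constraints can be reused inside larger planning models.

The drawback is that MNL and GAM allow only restrictive substitution patterns. Davis et al. (2013) close their paper by asking for other choice models that reduce to linear programs. They note that their change of variables fails for the nested logit model. This leaves open whether a different formulation, perhaps with many auxiliary variables, could succeed for the nested logit model or for a model that has not yet been proposed.

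In this paper, we prove a converse to their theorem. Among positive analytic choice models, compact linear programs under all totally unimodular constraints exist only for GAM, up to a bounded number of exceptional products.

**Main Contributions.** We work in the finite menu setting of Davis et al. (2013, Section 2.3). Each product has several variants, such as price levels, and the revenue of a variant may be related to its attractiveness in an arbitrary way. We assume only that the purchase probabilities are positive and analytic. We do not assume a nest structure, finitely many segments or utility maximization.

First, we show that a single integer, the defect $\delta$, governs the size of exact, revenue independent linear programs. Enumerating the variants of $\delta$ products and applying the transformation of Davis et al. (2013) gives size $m^\delta$ times the size of the constraints. Our main result is that no formulation improves the exponent by more than a constant factor, provided there are enough products. The lower bound needs only precedence constraints between variants.

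Second, we bound the defect of the standard models. For symmetric models, it is either zero or at least $n-2$. It is at least $n-2$ for independent probit, for every mixture of two distinct MNL segments with positive weights, and for generic Markov chain models. For the nested logit model, it grows linearly with the number of products in nontrivial nests.

Third, we consider algorithms of any kind. Suppose a model can be evaluated efficiently and has polynomially many disjoint departures from GAM that can be located and are at least inverse exponential in size. Then the constrained problem is NP-hard. This holds already for the nested logit model with one nest and dissimilarity parameter $1/2$.

Our lower bounds concern exact optimization and use closely spaced variants. They do not rule out good approximations.

**Related Literature.** Sumida et al. (2021) develop the totally unimodular framework further for MNL. Outside MNL and GAM, exact results are known for particular models with few or no constraints. Davis, Gallego and Topaloglu (2014), Gallego and Topaloglu (2014) and Davis, Topaloglu and Williamson (2017) treat the nested logit model without constraints, with cardinality constraints and with price ladders. Feldman and Topaloglu (2017) give a linear program for the Markov chain model of Blanchet, Gallego and Goyal (2016). Cao, Rusmevichientong and Topaloglu (2023) give one for a mixture of MNL and independent demand. For richer constraints, the literature uses approximation schemes or integer programming; see Désir, Goyal and Zhang (2022) and Pham and Mai (2026).

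The closest negative results also treat one model at a time. Rusmevichientong et al. (2014) prove NP-hardness for mixtures of two MNL segments. Désir et al. (2020) prove strong inapproximability for the Markov chain model under totally unimodular constraints. These reductions choose the parameters of the model and rely on complexity assumptions. Here the model is given and arbitrary, and the size bounds are unconditional. We are not aware of an earlier characterization of this kind.

We use the factorization method of Yannakakis (1991) and lower bounds for the correlation polytope due to Fiorini et al. (2015), Kaibel and Weltge (2015) and Lee, Raghavendra and Steurer (2015). Our construction also borrows three ideas. Hammer, Hansen and Simeone (1984) represent a variable and its complement separately. Cohen et al. (2006) show that one interaction of the wrong sign, if freely reusable, makes submodular constraint problems hard. Matsui (1996) uses geometric scales to obtain hardness from a fixed quadratic function. The difficulty in our setting is that a choice model couples all the products at once, in ways that we cannot choose.

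**Organization.** Section 1 formulates the problem and proves the characterization. Section 2 applies it to standard choice models. Section 3 gives the NP-hardness result and discusses models that are not analytic. Section 4 concludes.

## 1 Problem Formulation and Main Result

The products are $N=\{1,\dots,n\}$. Product $j$ has an attribute vector $p_j$ in a connected open set $\Omega_j$ of a Euclidean space. A *choice model* $P$ consists of positive real analytic functions $P_1,\dots,P_n$ on $\Omega_1\times\dots\times\Omega_n$, where $P_j(p)$ is the purchase probability of product $j$.

An *instance* gives each product $j$ a finite menu of variants $p_{j0},p_{j1},\ldots\in\Omega_j$. The binary variable $x_{jk}$ indicates that variant $k$ of product $j$ is offered. The vector $x$ may also contain auxiliary variables. The feasible set is
$$\mathcal F=\{x\in\{0,1\}^q: Ax\le b\},$$
where $A$ is totally unimodular with row set $M$ and $b$ is integral. We assume that $\mathcal F$ is nonempty and that each $x\in\mathcal F$ offers exactly one variant of each product. Let $p(x)$ be the resulting attributes. The *sales vector* $w(x)$ has entries $w_{jk}(x)=x_{jk}P_j(p(x))$. Given revenues $r_{jk}>0$, the problem is
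$$z^*(r)=\max_{x\in\mathcal F}\ \sum_{j,k}r_{jk}\,w_{jk}(x).\tag{1}$$

A *linear formulation* of the instance is a polyhedron $K$ and an affine map $\pi$ such that $\pi(K)$ contains $w(x)$ for all $x\in\mathcal F$ and
$$\max_{y\in K}\ r\cdot\pi(y)=z^*(r)\qquad\text{for every } r>0.$$
Its *size* is the number of inequalities describing $K$. Variables and equations are not counted, and the coefficients may be arbitrary real numbers. In a *semidefinite formulation*, $K$ is instead an affine section of a positive semidefinite cone, and the size is the order of the matrices.

We call $T\subseteq N$ an *attraction set* if, whenever the attributes of the products outside $T$ are fixed, there is a positive function $D$ of the remaining attributes such that
$$D=\sum_{i\in T}g_i(p_i),\qquad P_j=\frac{f_j(p_j)}{D}\quad(j\in T),\qquad P_k=\frac{\sum_{i\in T}h_{ki}(p_i)}{D}\quad(k\notin T).\tag{2}$$
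The functions $f_j,g_i,h_{ki}$ may depend on the fixed attributes. The *defect* of the model is
$$\delta=\min\{\,n-|T| : T\text{ is an attraction set}\,\}.$$
Every singleton is an attraction set, so $\delta\le n-1$. We have $\delta=0$ exactly when $P_j=f_j(p_j)/\sum_i g_i(p_i)$ for all $j$. This is GAM written for menus, with no sign restriction on the shadow attractions, and it is what we mean by GAM throughout.

**Theorem 1.** *Let $P$ be a positive analytic choice model with $n$ products and defect $\delta$.*

*(a) Every instance with at most $m$ variants per product has a linear formulation of size at most $m^\delta(|M|+2q)$.*

*(b) Let $m\ge2$ be a power of two and let $s\ge1$ be an integer with $3s\le\delta$ and $2s^2m^2\le n$. There is an instance with at most $m$ variants per product and $|M|+q=O(n)$ for which every linear formulation has size at least*
$$m^{0.58\,s}-1.$$
*Every semidefinite formulation of this instance has size at least $2^{c(s\log_2m)^{2/13}}-1$, where $c>0$ is an absolute constant.*

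**Corollary 2.** *For each $n$, let $P^{(n)}$ be a positive analytic choice model with $n$ products. All instances of these models have linear formulations of size bounded by one polynomial in $|M|+q$ if and only if the defects of the models are bounded.*

*Proof.* Sufficiency follows from part (a), since we can take $m\le q$. If the defects are unbounded, then for each fixed $s$ we have $\delta\ge3s$ for infinitely many $n$. Let $m$ be the largest power of two with $2s^2m^2\le n$. Part (b) gives instances with $|M|+q=O(n)$ that need size $\Omega_s(n^{0.29s})$. Since $s$ is arbitrary, no polynomial bound holds. $\square$

### 1.1 The Upper Bound

Part (a) combines the transformation of Charnes and Cooper (1962), as used by Davis et al. (2013), with the disjunctive construction of Balas (1979).

*Proof of Theorem 1(a).* Let $T$ be an attraction set of size $n-\delta$. Let $\sigma$ range over the at most $m^\delta$ choices of variants for the products outside $T$. By (2), there are a linear function $D^\sigma$ and a linear map $W^\sigma$ such that $D^\sigma(x)>0$ and $w(x)=W^\sigma(x)/D^\sigma(x)$ for all $x\in\mathcal F$ that agree with $\sigma$.

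For each $\sigma$, introduce a vector $y^\sigma$ and a scalar $y_0^\sigma$ with
$$Ay^\sigma\le b\,y^\sigma_0,\qquad 0\le y^\sigma\le y^\sigma_0\mathbf 1,\qquad y^\sigma_{jk}=\sigma_{jk}\,y_0^\sigma\quad(j\notin T).$$
Add the equation $\sum_\sigma D^\sigma(y^\sigma)=1$ and set $\pi(y)=\sum_\sigma W^\sigma(y^\sigma)$.

By total unimodularity, the solutions of the constraints for $\sigma$ are exactly the combinations $\sum_x\mu_x(x,1)$ with $\mu\ge0$, over those $x\in\mathcal F$ that agree with $\sigma$. Thus $\pi(y)=\sum_\sigma\sum_x\mu_xD^\sigma(x)\,w(x)$, and the added equation says that these coefficients sum to one. Therefore $\pi(K)$ is the convex hull of the sales vectors. $\square$

The rest of this section proves part (b). We first show that a large defect yields many disjoint triples of products on which GAM fails. Each triple supplies two decisions that interact in the expected revenue. We then use these interactions to reproduce an arbitrary quadratic function of binary variables.

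### 1.2 Local Obstructions

We write $\partial_i$ for the partial derivative in one coordinate of $p_i$. Three distinct products form an *obstruction* if they can be labeled $i,j,a$ so that, for some choice of coordinates, one of the functions
$$\partial_i\frac{P_j}{P_a},\qquad\quad \partial_i\partial_j\frac1{P_a},\qquad\quad \partial_i\partial_j\frac{P_k}{P_a}\quad(k\in N)\tag{3}$$
is not identically zero. The first function detects a failure of independence of irrelevant alternatives. The others detect a failure of additivity.

**Lemma 3.** *An attraction set contains no obstruction. A set of at least three products that contains no obstruction is an attraction set. Consequently, there are at least $\lfloor\delta/3\rfloor$ pairwise disjoint obstructions.*

*Proof.* If $i,j,a$ lie in an attraction set, then substituting (2) shows that all functions in (3) vanish.

Now let $T$ have at least three products and no obstruction. Fix the attributes outside $T$ and a base point $\bar p$ for those in $T$. We begin with the classical argument of Luce (1959). Since the sets $\Omega_i$ are connected, $P_j/P_a$ depends only on $(p_j,p_a)$ for $j,a\in T$. Hence
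$$f_j(p_j)=P_e(\bar p)\,\frac{P_j}{P_e}(p_j,\bar p_{-j})$$
does not depend on the choice of $e\in T\setminus\{j\}$. Given $j,a\in T$, pick a third product $e\in T$. Evaluating $P_j/P_a=(P_j/P_e)/(P_a/P_e)$ at $p_e=\bar p_e$ gives $P_j/P_a=f_j/f_a$. So $D=f_j/P_j$ is the same positive function for every $j\in T$.

For distinct $i,j\in T$, pick a third product $a\in T$. We have $1/P_a=D/f_a(p_a)$, so the vanishing of (3) gives $\partial_i\partial_jD=0$ and $\partial_i\partial_j(DP_k)=0$ for all $k$. On a product of connected open sets, a function whose mixed derivatives between different factors all vanish is a sum of functions of the single factors. This proves (2).

Finally, take a maximal family of $\nu$ disjoint obstructions. If at least three products remain, they form an attraction set, so $\delta\le3\nu$. Otherwise $\delta\le n-1\le3\nu+1$. In both cases $\nu\ge\lfloor\delta/3\rfloor$. $\square$

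Next we view the expected revenue as a function of both the attributes and the unit revenues,
$$\Pi(p,\rho)=\sum_{k\in N}\rho_kP_k(p).$$
Fix a point $(p^0,\rho^0)$ and let $H$ be the Hessian of $\Pi$ there, viewed as a bilinear form. A direction $\eta$ in $(p,\rho)$-space is *neutral* if the derivative of $\Pi$ along $\eta$ is zero at this point. Its *support* is the set of products whose attributes or revenue it changes.

**Lemma 4.** *Given $s$ disjoint obstructions, there is a point $(p^0,\rho^0)$ with $\rho^0>0$ at which the following holds. For each of the obstructions, there are two neutral directions $\eta,\eta'$, with disjoint supports inside it, such that $H(\eta,\eta')=-1$.*

*Proof.* Select a function in (3) that is not identically zero for each obstruction. These functions are analytic on a connected domain, so they are all nonzero at some common point $p^0$. All quantities below are evaluated at $p^0$.

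Consider one obstruction $i,j,a$, with the selected coordinates. Let $R(p)=\Pi(p,\rho^0)$, where $\rho^0$ is still to be chosen. We use two kinds of neutral directions.

* The direction $\eta_i$ raises the selected coordinate of $p_i$ at unit rate and changes $\rho_i$ at rate $-\partial_iR/P_i$.
* The direction $\zeta_j$ changes $\rho_j$ at rate $1/P_j$ and $\rho_a$ at rate $-1/P_a$.

Define $\eta_j$ and $\zeta_i$ symmetrically. Since $\Pi$ is linear in $\rho$, differentiation gives
$$H(\eta_i,\zeta_j)=\partial_i\log\frac{P_j}{P_a},\qquad H(\eta_j,\zeta_i)=\partial_j\log\frac{P_i}{P_a},$$
$$H(\eta_i,\eta_j)=\partial_i\partial_jR-\partial_iR\;\partial_j\log P_i-\partial_jR\;\partial_i\log P_j .$$
In each of these three pairs, the supports are disjoint. If the selected function is the first one in (3), then $H(\eta_i,\zeta_j)\ne0$ for every $\rho^0$.

Otherwise, let $\Gamma=\partial_i\partial_j\big[(R-R(p^0))/P_a\big]$ at $p^0$. The numerator vanishes at $p^0$, so the product rule gives
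$$P_a\Gamma=H(\eta_i,\eta_j)+\partial_iR\cdot H(\eta_j,\zeta_i)+\partial_jR\cdot H(\eta_i,\zeta_j).\tag{4}$$
Let $c_0=\partial_i\partial_j(1/P_a)$ and $c_k=\partial_i\partial_j(P_k/P_a)$. At least one of these numbers is nonzero, and
$$\Gamma=\sum_{k\in N}\rho^0_k\,(c_k-P_k\,c_0).\tag{5}$$
This linear form in $\rho^0$ is nonzero. Indeed, suppose all its coefficients vanish. Since $c_a=0$, the coefficient for $k=a$ gives $c_0=0$, and then every $c_k$ is zero.

Choose $\rho^0>0$ so that none of these at most $s$ linear forms vanishes. By (4), each obstruction then has a pair of directions on which $H$ is nonzero. Rescaling one direction, by a negative factor if necessary, makes the value $-1$. $\square$

### 1.3 The Instance

Let $s$ and $m$ be as in Theorem 1(b), and apply Lemmas 3 and 4. For obstruction $h=1,\dots,s$, we create two *dials* $u_h$ and $v_h$, one for each of its two directions. We use $\alpha$ and $\beta$ for dials and also for their values, which lie in $\{0,\dots,m-1\}$. The direction of dial $\alpha$ is $\eta^\alpha$, and $\bar\alpha$ is the other dial of the same obstruction. Set
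$$B=\max_{\alpha,\beta}|H(\eta^\alpha,\eta^\beta)|\ge1,\qquad \epsilon_h=(32Bm^2)^{-h},$$
and write $\epsilon_\alpha=\epsilon_h$ for both dials of obstruction $h$. Square brackets denote indicators. The instance depends on a small number $t>0$ and has three kinds of products.

*Dial products.* Each product in the support of $\eta^\alpha$ has $m$ variants. The attributes and revenue of variant $k$ are that product's coordinates of
$$(p^0,\rho^0)+t\,\epsilon_\alpha\,k\,\eta^\alpha .$$
All products in the support must use the same variant, whose index is the value of the dial. For one product $j$ in the support, we add $t^2\lambda_\alpha(k)/P_j(p^0)$ to the revenue of variant $k$. The function $\lambda_\alpha$ is chosen later.

*Switches.* For each dial $\alpha$ of an obstruction $h$, each dial $\beta$ of an obstruction $h'>h$, and all $k,l\in\{1,\dots,m-1\}$, we take a further product $j$. It has two variants, both with attributes $p_j^0$. Their revenues are $\rho^0_j$ and $\rho_j^0+t^2\omega_{\alpha\beta kl}/P_j(p^0)$, where $\omega_{\alpha\beta kl}\ge0$ is chosen later. The indicator $y_{\alpha\beta kl}$ of the second variant must satisfy
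$$y_{\alpha\beta kl}\le[\alpha\ge k],\qquad y_{\alpha\beta kl}\le[\beta\ge l].\tag{6}$$

*Other products.* Each remaining product $j$ has the single variant $p_j^0$, with revenue $\rho_j^0$.

The dials and switches use at most $3s+2s(s-1)(m-1)^2\le2s^2m^2\le n$ products. If distinct variants are required to have distinct attributes, we can perturb them by $O(t^3)$, which affects nothing below. The menus and constraints do not depend on $\lambda$ or $\omega$, and $|M|+q=O(n)$.

To check total unimodularity, let $X_{jk}=\sum_{l\ge k}x_{jl}$. Every constraint has the form $X_{j0}=1$ or $X_{jk}\le X_{j'k'}$. Form a tree with one path per product, all directed toward a common root, where the arcs of path $j$ correspond in order to $x_{j0},x_{j1},\dots$. Then $X_{jk}$ is a sum along a path to the root, and each constraint row is the signed incidence vector of a path in the tree. The matrix is thus the transpose of a network matrix, so it is totally unimodular.

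All the directions are neutral, so the expected revenue has no term of order $t$. By Taylor's theorem, for fixed $\lambda$ and $\omega$, the expected revenue of every feasible $x$ is
$$\Pi(p^0,\rho^0)+t^2\,\Phi(x)+O(t^3),\tag{7}$$
where
$$\Phi=Q+\sum_\alpha\lambda_\alpha(\alpha)+\sum\omega_{\alpha\beta kl}\,y_{\alpha\beta kl},\qquad Q=\frac12\sum_{\alpha,\beta}\epsilon_\alpha\epsilon_\beta\,H(\eta^\alpha,\eta^\beta)\,\alpha\beta .$$

For $u\in\{0,\dots,m-1\}^s$, let $x^u$ be the feasible solution with dials $u_h$ and $v_h=m-1-u_h$ in which every switch is as large as (6) allows. We call a function $g(u)$ *pairwise* if it is a sum of functions of at most two coordinates of $u$.

The next lemma is the main step. The interaction within each obstruction pushes its two dials to be complementary. Once they are complementary, the switches can cancel their interactions with all later dials, whatever the signs of those interactions.

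**Lemma 5.** *For every pairwise function $g$, there are $\gamma>0$, functions $\lambda_\alpha$ and numbers $\omega\ge0$ such that $\Phi(x)\le\gamma\,g(u)$ for every feasible $x$ whose first dials are $u=(u_1,\dots,u_s)$, with equality when $x=x^u$.*

*Proof.* Call a function *separable* if it is a sum of functions of single dials. Up to a separable function, any function of two dials is a linear combination of the terms $[\alpha\ge k][\beta\ge l]$ with $1\le k,l\le m-1$. For the function $\alpha\beta$, all the coefficients equal one. Let $\|g\|$ be the sum of the absolute values of these coefficients for $g$, and set
$$\gamma=\frac{\epsilon_s^2}{4(1+\|g\|)}.$$

Let $e_h=u_h+v_h-(m-1)$. By Lemma 4, the two dials of obstruction $h$ contribute the cross term $-\epsilon_h^2u_hv_h$ to $Q$. This differs from $-\epsilon_h^2e_h^2/2$ by a separable function. Therefore
$$Q-\gamma g=U-\frac12\sum_h\epsilon_h^2e_h^2+\sum c_{\alpha\beta kl}\,[\alpha\ge k][\beta\ge l],$$
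where $U$ is separable and the last sum runs over the indices of the switches. The coefficients for which $\alpha$ belongs to obstruction $h$ satisfy
$$\sum|c_{\alpha\beta kl}|\ \le\ 4Bm^2\epsilon_h\sum_{h'>h}\epsilon_{h'}+\gamma\|g\|\ \le\ \frac{\epsilon_h^2}4+\frac{\epsilon_h^2}4=\frac{\epsilon_h^2}{2}.\tag{8}$$

Start with $\omega=0$ and choose the functions $\lambda_\alpha$ so that they sum to $-U$. Then process each coefficient $c=c_{\alpha\beta kl}$ as follows.

* If $c<0$, add $|c|$ to $\omega_{\alpha\beta kl}$.
* If $c>0$, add $c$ to $\omega_{\bar\alpha,\beta,m-k,l}$ and subtract $c\,[\beta\ge l]$ from $\lambda_\beta$.

Since $\omega\ge0$, for given dials $\Phi$ is largest when every switch equals $[\alpha\ge k][\beta\ge l]$. In that case the terms with $c<0$ cancel, and
$$\Phi-\gamma g=-\frac12\sum_h\epsilon_h^2e_h^2+\sum_{c_{\alpha\beta kl}>0}c_{\alpha\beta kl}\,\big([\alpha\ge k]+[\bar\alpha\ge m-k]-1\big)\,[\beta\ge l].$$
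Group the last sum by the obstruction $h$ that contains $\alpha$. If $e_h=0$, then exactly one of $\alpha\ge k$ and $\bar\alpha\ge m-k$ holds, so the group is zero. If $e_h\ne0$, then (8) shows that the group is at most $\epsilon_h^2/2\le\epsilon_h^2e_h^2/2$. Thus $\Phi\le\gamma g$ always, with equality when all $e_h$ are zero and the switches are as large as possible. $\square$

### 1.4 The Lower Bound

The *nonnegative rank* of a matrix is the least $L$ for which its entries are inner products of vectors in $\mathbb R^L_+$, one for each row and one for each column. The *positive semidefinite rank* is defined in the same way with positive semidefinite matrices of order $L$. For either notion, the matrices of given dimensions and rank at most $L$ form a closed set. For nonnegative rank, this follows by normalizing the factors and using compactness. For positive semidefinite rank, see Fawzi et al. (2015).

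The *correlation polytope* on $d$ bits is the convex hull of $\{zz^{\mathsf T}:z\in\{0,1\}^d\}$. Each facet is given by a polynomial $f(z)$ of degree at most two whose minimum over $\{0,1\}^d$ is zero. The *slack matrix* $S_d$ has entries $f(z)$, indexed by facets and points. We use two published results.

* The nonnegative rank of $S_d$ is at least $1.5^d$ (Kaibel and Weltge 2015, with Yannakakis 1991).
* The positive semidefinite rank of $S_d$ is at least $2^{cd^{2/13}}$ for an absolute constant $c>0$ (Lee et al. 2015).

*Proof of Theorem 1(b).* Let $d=s\log_2m$, and identify $u\in\{0,\dots,m-1\}^s$ with its $d$ binary digits. Every facet polynomial $f$ is then a pairwise function of $u$. Apply Lemma 5 to $g=-f$. Let $\gamma_f$ be the resulting constant and $r^f$ the resulting revenue vector. There are finitely many facets, so for all small $t$ the variants lie in the sets $\Omega_j$ and all the vectors $r^f$ are positive.

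Since $\max_u g(u)=0$, Lemma 5 and (7) give
$$z^*(r^f)=\Pi(p^0,\rho^0)+O(t^3),\qquad r^f\cdot w(x^u)=\Pi(p^0,\rho^0)-t^2\gamma_f\,f(u)+O(t^3).$$
Hence the matrix with entries
$$S^{t}(f,u)=\frac{z^*(r^f)-r^f\cdot w(x^u)}{t^2\gamma_f}$$
converges to $S_d$ as $t\to0$. By closedness, we can fix $t$ so small that both ranks of $S^t$ are at least those of $S_d$.

Let $(K,\pi)$ be a linear formulation of this instance of size $L$. Choose $y^u\in K$ with $\pi(y^u)=w(x^u)$. The affine function $z^*(r^f)-r^f\cdot\pi(y)$ is nonnegative on $K$. By Farkas' lemma, it agrees on $K$ with a nonnegative combination of the $L$ slacks of $K$ and the constant one. Evaluating at the points $y^u$ shows that $S^t$ has nonnegative rank at most $L+1$. Therefore
$$L+1\ \ge\ 1.5^{\,s\log_2m}\ \ge\ m^{0.58s}.$$
For a semidefinite formulation of size $L$, the corresponding factorization theorem shows that $S^t$ has positive semidefinite rank at most $L+1$; see Fawzi et al. (2015). The second bound follows. $\square$

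## 2 Applications

Take $m=2$ and $s=\min\{\lfloor\delta/3\rfloor,\lfloor\sqrt{n/8}\rfloor\}$ in Theorem 1(b). Whenever $\delta=\Omega(\sqrt n)$, we obtain an instance with at most two variants per product for which
$$\text{linear formulations have size }2^{\Omega(\sqrt n)}\text{ and semidefinite formulations have size }2^{\Omega(n^{1/13})}.\tag{9}$$
By Lemma 3, if every triple of products is an obstruction, then $\delta\ge n-2$. We assume $n\ge3$ in this section.

### 2.1 Symmetric Models

Call a model *symmetric* if all products have the same attribute space and permuting their attributes permutes their purchase probabilities. This holds whenever products are described only by their attributes and not by their labels.

**Corollary 6.** *A positive analytic symmetric model is either a GAM or has defect at least $n-2$. In the second case, (9) holds.*

*Proof.* If there is no obstruction, then $N$ is an attraction set by Lemma 3. If there is one, then by symmetry every triple is an obstruction. $\square$

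### 2.2 Nested Logit Model

Let $v_j=e^{p_j}$, partition $N$ into nests $N_l$, and let $V_l=\sum_{j\in N_l}v_j$. With dissimilarity parameters $\gamma_l>0$, the model is
$$P_j=\frac{v_jV_l^{\gamma_l-1}}{1+\sum_hV_h^{\gamma_h}}\qquad(j\in N_l).$$
Let $\Delta=\sum_{l:\gamma_l\ne1}(|N_l|-1)$. We claim that
$$\min\{\Delta,\,n-2\}\le\delta\le\Delta.$$

For the upper bound, freeze all but one product in each nest with $\gamma_l\neq1$. Then (2) holds with $D=1+\sum_hV_h^{\gamma_h}$.

For the lower bound, let $i,j$ lie in a nest $N_l$ with $\gamma_l\ne1$, and let $a$ be any third product. If $a\notin N_l$, then $P_j/P_a$ depends on $p_i$. If $a\in N_l$, then
$$\partial_i\partial_j\frac1{P_a}=\Big(1+\sum_{h\ne l}V_h^{\gamma_h}\Big)\,\gamma_l(\gamma_l-1)\,V_l^{-\gamma_l-1}\,\frac{v_iv_j}{v_a}\ne0.\tag{10}$$
So an attraction set with at least three products contains at most one product from each such nest, which proves the claim.

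In particular, (9) holds whenever $\Delta=\Omega(\sqrt n)$. The difficulty that Davis et al. (2013) meet with this model is therefore shared by every linear formulation.

### 2.3 Mixture of Logit Models

Consider two segments with positive probabilities $\theta_1,\theta_2$ and different positive weight vectors $(a_{1j})$ and $(a_{2j})$. Let $v_j=e^{p_j}$ and $D_c=1+\sum_ja_{cj}v_j$, so that $P_j=\sum_c\theta_ca_{cj}v_j/D_c$.

Fix distinct products $i,j,k$. Put $b_c=\theta_ca_{ck}$, $L=b_1D_2+b_2D_1$ and $G=b_1D_2-b_2D_1$. Then
$$\frac1{P_k}=\frac{L-G^2/L}{4b_1b_2v_k}.$$
Since $L$ and $G$ are affine in $v$, we have
$$\partial_i\partial_j(G^2/L)=2L\;\partial_i(G/L)\;\partial_j(G/L).$$
If $\partial_i(G/L)$ vanished identically, then $a_{1i}D_2=a_{2i}D_1$. Comparing constant terms would give $a_{1i}=a_{2i}$ and hence $D_1=D_2$, a contradiction. The same holds for $j$. A product of nonzero analytic functions is nonzero, so every triple is an obstruction. Thus (9) holds however close the two segments are.

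### 2.4 Markov Chain Model

In the pricing model of Dong, Simsek and Topaloglu (2019), a customer first visits product $j$ with probability $\lambda_j>0$. On visiting $j$, she buys it with probability $p_j\in(0,1)$, which we take as its attribute. Otherwise she moves to product $k$ with probability $\tau_{jk}$, where $\sum_k\tau_{jk}<1$. Then $P_j=p_j\mu_j$, where $\mu_j=\lambda_j+\sum_i\tau_{ij}(1-p_i)\mu_i$.

These functions are rational and remain analytic at $p=\mathbf 1$. At that point, for distinct $i,j,a$,
$$\partial_i\log\frac{P_j}{P_a}=\lambda_i\Big(\frac{\tau_{ia}}{\lambda_a}-\frac{\tau_{ij}}{\lambda_j}\Big).$$
By continuity, the triple is an obstruction whenever this number is nonzero. Hence (9) holds for almost every transition matrix.

### 2.5 Probit Model

Let the utilities be independent normal variables of unit variance, with mean $p_j$ for product $j$ and mean zero for the no purchase option. Let $F$ be the standard normal distribution function, and put $\psi=F'/F$ and $G(z)=F(z)\prod_kF(z-p_k)$. Then $P_j=\int\psi(z-p_j)G(z)\,dz$, which is positive and analytic. For $i\ne j$,
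$$\partial_i\log P_j=-\mathbb E_j[\psi(Z-p_i)],$$
where $\mathbb E_j$ refers to the density proportional to $\psi(z-p_j)G(z)$.

The function $\psi$ is strictly decreasing. It is also strictly log-concave, because $-(\log\psi)''(z)$ is the variance of a standard normal variable conditioned to be at most $z$. So if $p_j>p_a$, the densities for $j$ and $a$ have a strictly increasing likelihood ratio, and the two expectations differ. Every triple is an obstruction, and (9) holds.

## 3 Extensions of the Theory

### 3.1 Computational Hardness

Theorem 1 does not cover linear programs whose constraints depend on the revenues, or other algorithms. The same construction handles these when the model is computable.

Call a sequence of positive analytic models $P^{(n)}$ *effectively obstructed* if there are a constant $\kappa>0$, a polynomial $b(n)$ and a polynomial time algorithm that, given $n$ in unary, outputs a rational point $p^0$ and at least $n^\kappa$ disjoint triples for all large $n$, with the following properties.

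1. For each triple, one of the functions in (3) has absolute value at least $2^{-b(n)}$ at $p^0$.
2. The ball of radius $2^{-b(n)}$ around $p^0$ lies in the domain. On this ball, each $P_j$ is at least $2^{-b(n)}$, and its derivatives of order at most three are bounded by $2^{b(n)}$.
3. At rational points of this ball, each $P_j$ can be evaluated to $\ell$ bits in time polynomial in $n$, $\ell$ and the length of the point.

**Theorem 7.** *For an effectively obstructed sequence of models, finding an optimal solution to problem (1) is NP-hard, even with at most two variants per product and only precedence constraints between variants.*

*Proof.* We reduce from maximum cut. Given a graph on $s$ vertices, let $g(u)$ be the size of the cut defined by $u\in\{0,1\}^s$. This function is pairwise and integer valued. Choose $n$ polynomial in $s$ with $n^\kappa\ge s$ and $n\ge8s^2$, and use the construction of Section 1.3 with $m=2$. We must check that polynomially many bits suffice. By properties 2 and 3, finite differences give the first and second derivatives at $p^0$ to any polynomial number of bits.

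We first choose $\rho^0$. In each form (5), the numbers $c_0$ and $c_k$ can be recovered from the coefficients as in the proof of Lemma 4. So properties 1 and 2 imply that the largest coefficient of the $h$th form has absolute value $C_h\ge2^{-\mathrm{poly}(n)}$. Start from $\rho^0=\mathbf 1$. For $h=1,2,\dots$, add either $0$ or $8^{-h}$ to the coordinate with that coefficient, so that the $h$th form has absolute value at least $8^{-h}C_h/2$. Later steps change this form by at most $8^{-h}C_h/7$. All the forms therefore end with absolute value at least $2^{-\mathrm{poly}(n)}$, with room for rounding errors.

By (4) and property 1, each triple has a pair of directions with $|H(\eta,\eta')|\ge2^{-\mathrm{poly}(n)}$ before rescaling. It follows that $B\le2^{\mathrm{poly}(n)}$, that $\gamma\ge2^{-\mathrm{poly}(n)}$ in Lemma 5, and that the remainder in (7) is at most $2^{\mathrm{poly}(n)}t^3$. Computing the directions, $\lambda$, $\omega$ and the numbers $1/P_j(p^0)$ to accuracy $t^2$ adds an error of the same form.

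We can thus choose $t=2^{-\mathrm{poly}(n)}$ so that all revenues are positive, all attribute vectors $p(x)$ lie in the ball, and the total error in (7) is less than $\gamma t^2/3$. By Lemma 5, the dials $u$ of any optimal solution satisfy $g(u)\ge\max g-2/3$. Hence they define a maximum cut. $\square$

For example, take the nested logit model with one nest, $\gamma_1=1/2$ and $p^0=0$. By (10), every triple has a derivative of absolute value $n^{-3/2}/4$. Properties 2 and 3 follow from the explicit formula for $P_j$. So totally unimodular constraints inside a single nest already make the problem NP-hard, although a cardinality constraint inside each nest is tractable (Gallego and Topaloglu 2014).

### 3.2 Models That Are Not Analytic

Apart from smoothness, the proof of Theorem 1 uses analyticity only to find one point at which all the selected functions in (3) are nonzero. Suppose instead that $P$ is positive and three times continuously differentiable. Let $\nu(p)$ be the largest number of disjoint triples that each have a function in (3) that is nonzero at $p$, and let $\nu=\max_p\nu(p)$. Then Theorem 1(b) holds with $s\le\nu$ in place of $3s\le\delta$, by the same proof.

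The converse holds locally. In any nonempty open set, choose a point that maximizes $\nu(p)$ over that set. By continuity, its selected functions stay nonzero on a small box around it. By maximality, the other products contain no obstruction on this box. The proof of Lemma 3 then shows that the model restricted to the box has defect at most $3\nu+1$. Such boxes cover a dense open set, and Theorem 1(a) applies to menus inside any one of them.

## 4 Conclusions

We characterized the positive analytic choice models that have exact, revenue independent linear programs of polynomial size under all totally unimodular constraints. They are the models that take a general attraction form after a bounded number of products are frozen. In this sense, the formulation of Davis et al. (2013) already reaches essentially every model that such a formulation can reach.

Two questions remain. First, our construction spends about $s^2m^2$ products on switches, so for models of linear defect and two variants per product, the exponent is only determined between the orders $\sqrt n$ and $n$. Second, narrower families of constraints admit more models, as the unconstrained Markov chain model shows. It would be useful to have characterizations for menus without further constraints and for a single price ladder.
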